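# Elliptic Acceleration: The Optimal Fixed-Step Method for Gradient-Norm Minimization at Every Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present *elliptic acceleration*, a two-sequence method for reducing the gradient norm of an $L$-smooth, $\mu$-strongly convex function. The initial condition may be any weighted sum of squared distance, function-value gap, and squared gradient norm. For every horizon, we determine its exact worst case and prove that, in dimension at least $N+2$, every other $N$-step fixed-step method is strictly worse. Under an initial-distance bound, the method reduces at $\mu=0$ to the lemniscate acceleration of Kim, Ryu, and Das Gupta. It strictly improves their guarantee for every $\mu>0$, and its analysis extends to nonconvex functions with $\mu<0$. The rate is governed by Gauss's arithmetic–geometric mean, of which the lemniscate constant is a special case.

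## Preface

Why does the lemniscate constant appear in an optimal convergence rate? We show that it belongs to a one-parameter family of complete elliptic integrals. Moving along this family takes the optimal rate continuously from sublinear to linear convergence.

## 1 Introduction

Performance estimation programming (PEP) [3, 13] expresses the worst case of a first-order method as a semidefinite program. It has led to the optimized gradient method (OGM) [6], to OGM-G for the gradient norm [7], and to ITEM for strongly convex functions [12]. Recently, Kim, Ryu, and Das Gupta [8, Theorem 1] introduced lemniscate acceleration. For $L$-smooth convex $f$, they proved

$$
\|\nabla f(x_N)\|^2\le \frac{L^2\|x_0-x_\star\|^2}{\Omega_N^2}\le\frac{\varpi^4L^2\|x_0-x_\star\|^2}{(N+1)^4},
$$

where $\Omega_N$ is defined by a scalar recurrence and $\varpi=2\int_0^1(1-t^4)^{-1/2}dt$. Grimmer, Jo, and Park [5] then showed that this is the unique optimal fixed-step method for convex functions.

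The same design problem for strongly convex functions is the leading example of branch-and-bound PEP (BnB-PEP) [1]. To our knowledge, its solution has been available only numerically, for particular $N$ and $\mu/L$.

### 1.1 Contribution

We solve this problem for all $N$ and all $q=\mu/L\in[0,1)$. Elliptic acceleration satisfies

$$
\|\nabla f(x_N)\|\le\tau_NL\|x_0-x_\star\|,
$$

where $\tau_N$ is determined by a scalar recurrence. At $q=0$ we have $\tau_N=1/\Omega_N$, and for $q>0$,

$$
\tau_N<\min\left\{\frac1{\Omega_N},\ \frac{8q(1-\sqrt q)^N}{(1+\sqrt q)\big(1-(1-\sqrt q)^{N+1}\big)^2}\right\}. \tag{1}
$$

We prove that $\tau_N$ is the optimal fixed-step constant and that exactly one fixed-step method attains it. The convergence, optimality, and uniqueness theorems also hold under weighted initial conditions.

For $\mu<0$ and a global minimizer $x_\star$, the same analysis gives

$$
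\|\nabla f(x_N)\|\le\left(|\mu|+\frac{\varpi^2L}{(N+1)^2}\right)\|x_0-x_\star\|.
$$

### 1.2 Prior work

**Gradient-norm minimization.** For convex functions, the order $N^{-4}$ for the squared gradient norm is optimal [9]. It can be reached by following an accelerated method with OGM-G [10]. Exact fixed-step optimality and uniqueness are known for lemniscate acceleration and OGM-G [5]. They are also known for ITEM-GG, the H-dual of ITEM, which contracts the gradient norm when $\mu>0$ [11, 14]. These three methods are special cases of ours. As in the convex case, the gain over concatenating known methods lies in the constant.

**Other performance measures.** ITEM is optimal for contracting the distance [4, 12], and TMM-GD is optimal for the final distance given the initial gradient [14]. Drori [2] determined the exact oracle complexity of the final function value under weighted initial conditions. His result includes the optimality of ITEM-f, the second method of [8]. We adopt his initial conditions and study the final gradient norm.

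**Proof techniques.** From [8] we take the pattern of interpolation inequalities, a potential that involves the final iterate, and the comparison of a shooting recurrence with an integral. Our hyperbolic rotations are analogues of the rotations in [2, 8], and we subtract a quadratic from $f$ as in [12]. The strategy of proving optimality by triangular elimination in an arbitrary PEP certificate comes from [5]. Our version tests the certificate on discrete harmonic functions, which handles all $q\ge0$ and all weights together.

### 1.3 Organization

Section 2 states the method and three theorems, which are proved in Sections 2.1–2.3. Section 3 discusses limitations. Appendix A constructs the coefficients.

## 2 Elliptic acceleration for gradient-norm minimization

For $L>0$ and $\mu<L$, let $\mathcal F_{\mu,L}$ consist of the functions $f:\mathbb R^d\to\mathbb R$ for which $f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. We assume that $f$ has a global minimizer $x_\star$, and write

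$$
f_\star=f(x_\star),\qquad q=\mu/L,\qquad p=1-q,\qquad x^+=x-\tfrac1L\nabla f(x).
$$

A *fixed-step first-order method* (FSFOM) with $N\ge1$ steps has the form

$$
x_i=x_{i-1}-\frac1L\sum_{j<i}h_{i,j}\nabla f(x_j),\qquad 1\le i\le N,
$$

with predetermined real stepsizes. For nonnegative weights $w=(w_x,w_f,w_g)$ summing to one, set

$$
\Delta_w\triangleq w_x\|x_0-x_\star\|^2+\frac{2w_f}{L}\big(f(x_0)-f_\star\big)+\frac{w_g}{L^2}\|\nabla f(x_0)\|^2 .
$$

Throughout, $(q,w)$ is *admissible*, meaning that one of the following holds:

- $0<q<1$;
- $q=0$ and $w_g<1$;
- $q<0$ and $w=(1,0,0)$.

### Algorithm statement

The method starts from $x_0$ and $z_1=-\frac{\tau_N}{L}\nabla f(x_0)$, and iterates

$$
\begin{aligned}
x_k&=x_{k-1}^++\theta_kz_k, &&1\le k\le N,\\
z_{k+1}&=\frac1p\left(\frac{A_k}{A_{k+1}}z_k-\frac{s_k-S_{k+1}}{L}\nabla f(x_k)\right), &&1\le k<N.
\end{aligned}\tag{EllipAcc}
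$$

Here $s_k=\sqrt{A_{k+1}(A_{k+1}+2)}$ and $\theta_k=s_k/A_{k+1}$ for $k<N$, while $\theta_N=1$. The numbers $\tau_N,A_k,S_k$ are defined next.

### Construction of the coefficients

For a parameter $\tau$, put

$$
\sigma=p\tau,\quad a=\sigma^2w_x,\quad A_0=\frac{\sigma^2w_f}{p},\quad \bar A=A_0+\frac ap,\quad \nu=a-qA_0,\quad P(t)=t^2+2qt+\nu .
$$

Note that $\nu+q\bar A=a/p$.

**Lemma 1.** *There exist $\tau=\tau_N\in(0,1)$ and $0<r_1<\dots<r_N=1$ such that*

$$
A_k\triangleq\frac{(r_k-q)^2-\nu}{2r_k},\qquad S_k\triangleq r_k-q-A_k\qquad(1\le k\le N)
$$

*satisfy*

$$
A_1=\bar A+\tau S_1,\qquad (r_{k+1}-r_k)^2=2A_{k+1}r_kr_{k+1}\quad(1\le k<N). \tag{2}
$$

*Moreover, $S_k>0$, $\bar A<A_1<\dots<A_N$, and $A_1$ is the larger root of $(t-\bar A)^2=\tau^2P(t)$. If $w=(1,0,0)$, then*

$$
r_1=(q+\sigma)\frac{1+\tau}{1-\tau}. \tag{3}
$$

Appendix A proves the lemma by shooting in $\tau$, with one quadratic equation per step. For $q=0.1$ and $w=(1,0,0)$, it gives the values below. They agree with the optimal values computed by BnB-PEP in [1, Table 2].

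| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\tau_N^2$ | 0.1473 | 0.0409 | 0.0145 | 0.005766 |
| $1/\Omega_N^2$ | 0.1716 | 0.0577 | 0.0256 | 0.0133 |

The coefficients lie on a hyperbola. With $\Gamma=\nu-q^2$, their definitions read

$$
A_k+q=\tfrac12(r_k-\Gamma/r_k),\qquad S_k=\tfrac12(r_k+\Gamma/r_k),\qquad\text{so that}\quad S_k^2=P(A_k). \tag{4}
$$

For $1\le k<N$, let $c_k=1+A_{k+1}$. Then $c_k^2-s_k^2=1$, and (2) gives $c_k+s_k=r_{k+1}/r_k$. Hence consecutive points are related by a hyperbolic rotation:

$$
\begin{bmatrix}A_{k+1}+q\\ S_{k+1}\end{bmatrix}=\mathcal H_k\begin{bmatrix}A_k+q\\ S_k\end{bmatrix},\qquad \mathcal H_k\triangleq\begin{bmatrix}c_k&s_k\\ s_k&c_k\end{bmatrix}. \tag{5}
$$

The first rows of (5) and of its inverse give

$$
s_kS_k=pA_{k+1}-c_kA_k,\qquad s_kS_{k+1}=(c_k+q)A_{k+1}-A_k. \tag{6}
$$

### Convergence theorems

**Theorem 1 (Convergence).** *For every $f\in\mathcal F_{\mu,L}$ with a minimizer $x_\star$ and every $x_0$, (EllipAcc) satisfies*

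$$
\|\nabla f(x_N)\|^2\le\tau_N^2L^2\Delta_w. \tag{7}
$$

*Equality holds for $f=\frac L2\|\cdot-x_\star\|^2$.*

**Theorem 2 (Optimality and uniqueness).** *Let $q\ge0$ and $d\ge N+2$. Then (EllipAcc) is the only $N$-step FSFOM that satisfies (7) for all such $f,x_\star,x_0$. Thus every other $N$-step FSFOM has a strictly larger worst-case constant.*

We write $\operatorname{agm}$ for the arithmetic–geometric mean.

**Theorem 3 (Explicit rates).** *Let $w=(1,0,0)$ and $\sigma=p\tau_N$.*

1. *If $q\le0$, then $\tau_N<|q|+\varpi^2/(N+1)^2$. If $q=0$, then $\tau_N=1/\Omega_N$.*
2. *If $q>0$, then (1) holds, and*
$$
\operatorname{agm}\big(\sqrt{q+\sigma},\sqrt{2\sigma}\big)<\frac{\pi}{(N+1)\Lambda(q)},\qquad \Lambda(q)\triangleq\frac{-\log(1-\sqrt q)}{\sqrt q}>1 .
$$
3. *Let $N\to\infty$ with $q\ge0$ and $N^2q\to\bar q<\infty$. Then $N^2\tau_N$ converges to the unique $\bar\tau>0$ with $\operatorname{agm}(\sqrt{\bar q+\bar\tau},\sqrt{2\bar\tau})=\pi$.*

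These rates can also be compared with adaptive methods. For $q>0$ and $d\ge2N+1$, no deterministic method with $N$ first-order oracle calls guarantees a ratio $\|x_N-x_\star\|/\|x_0-x_\star\|$ below $(1-\sqrt q)^N$ [4]. Since $\|\nabla f(x)\|\ge\mu\|x-x_\star\|$, no such method can replace $\tau_N$ by a number below $q(1-\sqrt q)^N$. For fixed $q$, the bound (1) is asymptotically within a factor $8$ of this.

### 2.1 Convergence proof

We first rewrite the interpolation gaps and choose their multipliers. We then define a Lyapunov sequence, evaluate its endpoints, and prove that it is nonincreasing.

By scaling and translation, assume $L=1$, $x_\star=0$, and $f_\star=0$. Write $\tau=\tau_N$. For $i\in\{0,\dots,N,\star\}$, set

$$
g_i=\nabla f(x_i),\quad u_i=x_i-g_i,\quad v_i=g_i-qx_i,\quad \phi_i=p\Big(f(x_i)-\tfrac12\|g_i\|^2\Big)-\tfrac q2\|u_i\|^2 .
$$

Then $u_i+v_i=px_i$ and $v_i+qu_i=pg_i$.

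The function $\tilde f=f-\frac q2\|\cdot\|^2$ is convex and $p$-smooth, with $\nabla\tilde f(x_i)=v_i$ and $\phi_i=p\tilde f(x_i)-\frac12\|v_i\|^2$. Multiplying the standard inequality

$$
\tilde f(x_i)-\tilde f(x_j)-\langle v_j,x_i-x_j\rangle-\tfrac1{2p}\|v_i-v_j\|^2\ge0
$$

by $p$ gives

$$
\mathcal D_{i,j}\triangleq\phi_i-\phi_j-\langle v_j,u_i-u_j\rangle\ge0 .
$$

In these variables, the initial quantity becomes

$$
\sigma^2\Delta_w=2A_0\phi_0+K,\qquad K\triangleq(\nu+2qA_0)\|u_0\|^2+2a\langle u_0,g_0\rangle+\sigma^2\|g_0\|^2. \tag{8}
$$

Define $B_0=0$ and

$$
\chi=\frac{a\,r_1S_1}{a+pA_1r_1},\qquad \beta=\bar A+\frac{(1+\tau)\chi}{r_1},\qquad B_k=A_k+\frac{\chi}{r_k}-\beta\quad(1\le k\le N).
$$

Clearly $0\le\chi\le r_1S_1$ and $\beta\ge0$.

**Lemma 2 (Multipliers).** *We have $\chi=\nu+q\beta$, $B_1=\tau(S_1-\chi/r_1)$, and*

$$
0\le B_{k+1}-B_k\le A_{k+1}-A_k\qquad(0\le k<N).
$$

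*Proof.* Using $r_1-q=A_1+S_1$, $S_1^2=P(A_1)$, and $\tau S_1=A_1-\bar A$, we get

$$
S_1(r_1-q-q\tau)=A_1r_1+\nu+q\bar A=A_1r_1+a/p .
$$

Therefore

$$
\chi\,(r_1-q-q\tau)=r_1a/p, \tag{9}
$$

which is equivalent to $\chi=\nu+q\beta$. The formula for $B_1$ follows from $A_1-\bar A=\tau S_1$. It gives $0\le B_1\le A_1-\bar A\le A_1-A_0$.

For $k\ge1$, the upper bound holds because $\chi/r_k$ is nonincreasing. For the lower bound, (4) gives

$$
B_k=\tfrac12\big(r_k+(2\chi-\Gamma)/r_k\big)-q-\beta .
$$

This is nondecreasing in $k$, since $2\chi-\Gamma\le2r_1S_1-\Gamma=r_1^2$. ∎

For $1\le k\le N$, define

$$
Y_k=A_ku_{k-1},\qquad Z_k=S_ku_{k-1}+pz_k,\qquad \ell_k=\frac{\chi}{r_k}(Y_k+Z_k)-S_kZ_k+(A_k+q)Y_k ,
$$

and the Lyapunov sequence

$$
\mathcal V_k\triangleq A_k\phi_{k-1}-B_k\phi_N+\tfrac12\|Z_k\|^2-\tfrac12\|Y_k\|^2+\langle u_N,\ell_k\rangle .
$$

**Lemma 3 (Endpoint decompositions).**

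$$
\tfrac{\sigma^2}{2}\Delta_w-\mathcal V_1=(A_1-A_0-B_1)\mathcal D_{\star,0}+B_1\mathcal D_{N,0},
$$

$$
\mathcal V_N=\tfrac{p^2}{2}\|g_N\|^2+p\beta\Big(f(x_N)-\tfrac12\|g_N\|^2\Big)+\tfrac\chi2\|u_N\|^2+A_N\mathcal D_{N-1,N}+\chi\mathcal D_{\star,N}.
$$

*Proof.* We have $Z_1=S_1u_0-\sigma g_0$ and $\sigma S_1=p(A_1-A_0)-a$. Since $v_0=pg_0-qu_0$, it follows that

$$
K-\|Z_1\|^2+\|Y_1\|^2=2(A_1-A_0)\langle v_0,u_0\rangle .
$$

By Lemma 2,

$$
\ell_1=\Big(\chi-\frac{q\chi}{r_1}-\nu-qA_1\Big)u_0+\sigma\Big(S_1-\frac\chi{r_1}\Big)g_0=-qB_1u_0+pB_1g_0=B_1v_0 .
$$

Together with (8), these two identities prove the first claim.

For the second claim, drop the subscript $N$ from $A,S,Y,Z,\ell,u,v$. Since $r_N=1$, we have $A+S=p$ and $2A=p^2-\nu$. Since $\theta_N=1$, we have $Y+Z=px_N=u+v$. Consequently,

$$
\tfrac12\|Z\|^2-\tfrac12\|Y\|^2=\tfrac12\|u+v\|^2-\langle Y,u+v\rangle,\qquad \ell=Y+(\chi-S)(u+v).
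$$

Substituting, and using $\frac12-S=\frac12(q^2-\nu)$, gives

$$
\begin{aligned}
\mathcal V_N-A\mathcal D_{N-1,N}
&=(\beta-\chi)\phi_N+\tfrac12\|v\|^2+(q+\chi)\langle u,v\rangle+\big(\tfrac12-S+\chi\big)\|u\|^2\\
&=\beta\phi_N+\chi\mathcal D_{\star,N}+\tfrac12\|v+qu\|^2+\big(\chi-\tfrac\nu2\big)\|u\|^2 .
\end{aligned}
$$

Now use $v+qu=pg_N$, the identity $\chi-\frac\nu2=\frac12(\chi+q\beta)$, and the definition of $\phi_N$. ∎

**Lemma 4 (Monotonicity).** *For $1\le k<N$,*

$$
\mathcal V_k-\mathcal V_{k+1}=A_k\mathcal D_{k-1,k}+(A_{k+1}-A_k-B_{k+1}+B_k)\mathcal D_{\star,k}+(B_{k+1}-B_k)\mathcal D_{N,k}\ge0 .
$$

*Proof.* We first show that one iteration is a hyperbolic rotation about $(v_k,0)$:

$$
\begin{bmatrix}Y_{k+1}-v_k\\ Z_{k+1}\end{bmatrix}=\mathcal H_k\begin{bmatrix}Y_k-v_k\\ Z_k\end{bmatrix}. \tag{10}
$$

For the first row, (6) and $x_k=u_{k-1}+\theta_kz_k$ give

$$
c_k(Y_k-v_k)+s_kZ_k+v_k=pA_{k+1}u_{k-1}+ps_kz_k-A_{k+1}v_k=A_{k+1}(px_k-v_k)=Y_{k+1}.
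$$

For the second row, (5) gives $s_kA_k+c_kS_k=S_{k+1}-qs_k$. Using also $s_k\theta_k=c_k+1$, we obtain

$$
s_k(Y_k-v_k)+c_kZ_k-S_{k+1}u_k=(c_k+q-\theta_kS_{k+1})z_k-(s_k-S_{k+1})g_k .
$$

By (6), the coefficient of $z_k$ is $A_k/A_{k+1}$. The right side is therefore $pz_{k+1}$, which proves (10).

The matrix $\mathcal H_k$ preserves the bilinear form $((y,z),(y',z'))\mapsto zz'-yy'$. It also multiplies the sum of the two coordinates by $r_{k+1}/r_k$. By (5) and (10), each of

$$
\|Z_j\|^2-\|Y_j-v_k\|^2,\qquad S_jZ_j-(A_j+q)(Y_j-v_k),\qquad \frac{Y_j-v_k+Z_j}{r_j}
$$

thus takes the same value at $j=k$ and $j=k+1$. The last two give $\ell_{k+1}-\ell_k=(B_{k+1}-B_k)v_k$. Combining this with the first,

$$
\begin{aligned}
\mathcal V_k-\mathcal V_{k+1}={}&A_k\phi_{k-1}-A_{k+1}\phi_k+(B_{k+1}-B_k)\phi_N\\
&+\big\langle v_k,\ A_{k+1}u_k-A_ku_{k-1}-(B_{k+1}-B_k)u_N\big\rangle .
\end{aligned}
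$$

This is the claimed combination of gaps. Its coefficients are nonnegative by Lemma 2. ∎

*Proof of Theorem 1.* The descent lemma gives $f(x_N)-\frac12\|g_N\|^2\ge f(x_N^+)\ge0$. Hence Lemmas 2–4 yield

$$
\tfrac{p^2}{2}\|g_N\|^2\le\mathcal V_N\le\dots\le\mathcal V_1\le\tfrac{\sigma^2}{2}\Delta_w ,
$$

which is (7). For $f=\frac12\|\cdot\|^2$, every $u_i$ and $\phi_i$ vanishes, so equality holds throughout. ∎

The function-value bound of [8, Corollary 1] extends as well.

**Corollary 1.** *If $w=(1,0,0)$, then $f(x_N)-f_\star\le\frac{\tau_NL}{2}\|x_0-x_\star\|^2$.*

*Proof.* Equations (3) and (9) give $\chi=\sigma(q+\sigma)$, and hence $\beta=\sigma<p$. By Lemmas 3 and 4, $p\sigma f(x_N)\le\mathcal V_N\le\frac{\sigma^2}2\|x_0\|^2$. ∎

### 2.2 Optimality and uniqueness among fixed-step methods

We now prove Theorem 2. Keep the normalization and notation of Section 2.1, and let $M$ be any FSFOM satisfying (7). We extract approximate certificates for $M$ and evaluate them on $N+1$ test vectors. In the limit, these evaluations determine $M$.

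Regard $x_0,u_0,\dots,u_N$ and $\phi=(\phi_0,\dots,\phi_N)$ as free variables. The updates of $M$ and the relations $g_j=x_j-u_j$ make each $x_j$ a linear function of $x_0,u_0,\dots,u_{j-1}$. Conversely, these linear functions determine the stepsizes.

Let $G$ be the Gram matrix of $x_0,u_0,\dots,u_N$. For $\varepsilon>0$, the gaps $\mathcal D_{i,j}$ and the quantity

$$
E\triangleq\varepsilon\|x_0\|^2+2A_0\phi_0+K-p^2\|g_N\|^2
$$

are linear in $(G,\phi)$.

**Lemma 5 (Certificate).** *For each $\varepsilon>0$, there are $\lambda_{i,j}>0$, indexed by $i\ne j$ in $\{0,\dots,N,\star\}$, such that $E-2\sum\lambda_{i,j}\mathcal D_{i,j}$ is independent of $\phi$ and nonnegative for all $G\succeq0$.*

*Proof.* Suppose that $G\succeq0$, $\operatorname{tr}G=1$, and all $\mathcal D_{i,j}\ge0$. Since $d\ge N+2$, the matrix $G$ is realized by vectors in $\mathbb R^d$. The interpolation theorem [13, Theorem 4] states that finitely many points, gradients, and values come from a function in $\mathcal F_{q,1}$ exactly when all their gaps are nonnegative. The data therefore form a run of $M$ on a function minimized at $0$. Moreover $x_0\ne0$, since otherwise the run is stationary and $G=0$. Thus (7) and (8) give $E>0$.

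Let $\mathcal L(G,\phi)=((\mathcal D_{i,j})_{i\ne j},-E)$. We have shown that the compact convex set $\{\mathcal L(G,0):G\succeq0,\ \operatorname{tr}G=1\}$ does not meet the sum of the nonnegative orthant and the subspace $\{\mathcal L(0,\phi)\}$. That sum is a polyhedral cone, hence closed.

Strict separation gives $\lambda_0,\lambda_{i,j}\ge0$ such that $\lambda_0E-\sum\lambda_{i,j}\mathcal D_{i,j}$ is independent of $\phi$ and has a positive lower bound over $G\succeq0$ of trace one. The expression $E-2A_0\mathcal D_{0,\star}-\sum_{i\ne j}\mathcal D_{i,j}$ is also independent of $\phi$. Adding a small positive multiple of it makes every multiplier positive. Rescaling completes the proof. ∎

**Scalar data.** From now on, take $x_0\in\mathbb R$ and $u=(u_0,\dots,u_{N-1})\in\mathbb R^N$, with $u_N=u_\star=0$. Define

$$
J_j(u)=\sum_{i\ne j}\lambda_{i,j}(u_j-u_i),\qquad C(u)=-J_N(u)-J_\star(u)=\sum_{i<N}(\lambda_{i,N}+\lambda_{i,\star})u_i .
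$$

Independence of $\phi$ means that $\sum_{j\ne i}(\lambda_{i,j}-\lambda_{j,i})$ equals $A_0$ for $i=0$ and vanishes for $1\le i\le N$. Summing all the $J_j$ therefore gives

$$
C(u)=A_0u_0+\sum_{j<N}J_j(u). \tag{11}
$$

Since $v_N=pg_N=px_N$, Lemma 5 says that the quadratic form

$$
\Phi(x_0,u)\triangleq\varepsilon x_0^2+K-p^2x_N^2-2px_NJ_N-2\sum_{j<N}v_jJ_j
$$

is positive semidefinite. If $u\ge0$, then $0\le-J_N\le C$, and so

$$
\Psi\triangleq\varepsilon x_0^2+K+C^2-2\sum_{j<N}v_jJ_j\ \ge\ \Phi+(px_N+J_N)^2\ \ge\ 0. \tag{12}
$$

**Harmonic extensions.** Given $u_0,\dots,u_{k-1}$, the equations $J_j(u)=0$ for $k\le j<N$ form a strictly diagonally dominant system. We call its unique solution the *harmonic extension*. Each new entry is an average, with positive weights, of all other entries, including $u_\star=0$. This gives a maximum principle: the new entries are nonnegative if the prescribed ones are, and they are below $1$ if the prescribed ones are at most $1$.

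For $1\le k\le N$, let $\pi^k$ extend $u_0=\dots=u_{k-1}=1$. For $0\le k<N$, let $\psi^k$ extend $u_0=\dots=u_{k-1}=0$, $u_k=1$. Put

$$
\hat A_k=C(\pi^k),\qquad e_k=C(\psi^k)>0,\qquad \delta_k=J_k(\psi^k).
$$

We have $\pi^1=\psi^0$. For $1\le k<N$, uniqueness of the extension gives

$$
\pi^{k+1}=\pi^k+m_k\psi^k,\qquad \hat A_{k+1}=\hat A_k+m_ke_k,\qquad m_k\triangleq1-\pi^k_k>0. \tag{13}
$$

The maximum principle gives $\pi^{k+1}\ge\psi^k$. Also, $J_j(\psi^k)\le0$ for $j<k$. With (11), these facts imply

$$
e_k\le\hat A_{k+1},\qquad e_k=\delta_k+\sum_{j<k}J_j(\psi^k)\le\delta_k\qquad(1\le k<N). \tag{14}
$$

**Test vectors.** We evaluate the certificate at points $\mathbf y^k=(x_0,u)$.

First take $\mathbf y^0=(1+g,\pi^1)$, where $g=(\hat A_1-\bar A)/(p\tau^2)$. Then $g_0=g$, $v_0=pg-q$, and $J_0=\hat A_1-A_0$, while $J_j=0$ for $0<j<N$. Thus

$$
\Psi(\mathbf y^0)=\varepsilon(1+g)^2+P(\hat A_1)-\frac{(\hat A_1-\bar A)^2}{\tau^2}. \tag{15}
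$$

Next let $1\le k<N$ and $\gamma\in[\hat A_k,\hat A_{k+1}]$. Take $\mathbf y^k=(1,\pi^k+t\psi^k)$ with $t=(\gamma-\hat A_k)/e_k$, so that $C=\gamma$. By induction, $g_j=0$ for $j<k$ and $x_j=1$ for $j\le k$, whatever the stepsizes are. Hence $v_j=-q$ for $j<k$, and $v_k=m_k-t-q$. Moreover, $J_k=t\delta_k$ and $J_j=0$ for $k<j<N$. Using (11) and (13),

$$
\Psi(\mathbf y^k)=\varepsilon+P(\gamma)-\frac{2\delta_k}{e_k^2}(\gamma-\hat A_k)(\hat A_{k+1}-\gamma),\qquad \frac{\delta_k}{e_k^2}\ge\frac1{e_k}\ge\frac1{\hat A_{k+1}}, \tag{16}
$$

where the inequalities follow from (14).

Finally take $\mathbf y^N=(1,\pi^N)$. Then $x_N=1$ and $v_j=-q$ for $j<N$. Since $2A_N=p^2-\nu$,

$$
\Phi(\mathbf y^N)=\varepsilon+2(\hat A_N-A_N)-2p\sum_{i<N}\lambda_{i,\star}. \tag{17}
$$

*Proof of Theorem 2.* Let $\varepsilon\downarrow0$ along a sequence on which every $\hat A_k$ has a limit $A_k^*\in[0,\infty]$.

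*Step 1: $A_k^*=A_k$.* For $1\le k<N$, set $\gamma_k=(A_k+pA_{k+1})/(c_k+1)$. By (6),

$$
\gamma_k-A_k=\frac{s_kS_k}{c_k+1}>0,\qquad A_{k+1}-\gamma_k=\frac{s_kS_{k+1}}{c_k+1}>0 .
$$

Squaring the first identity in (6) and using $S_k^2=P(A_k)$ gives $(A_k+pA_{k+1})^2=s_k^2(\nu+2A_k)$. Hence the quadratic

$$
A_{k+1}P(t)-2(t-A_k)(A_{k+1}-t)=(c_k+1)t^2-2(A_k+pA_{k+1})t+A_{k+1}(\nu+2A_k)
$$

has the double root $\gamma_k$. In particular,

$$
P(\gamma_k)=2(\gamma_k-A_k)(1-\gamma_k/A_{k+1}). \tag{18}
$$

Suppose that $A_k^*\le A_k$ and $A_{k+1}^*\ge A_{k+1}$. For small $\varepsilon$, we may then take $\gamma=\gamma_k$ in (16). By (12), the limit gives

$$
2(\gamma_k-A_k^*)(1-\gamma_k/A_{k+1}^*)\le P(\gamma_k).
$$

Comparison with (18) forces both $A_k^*=A_k$ and $A_{k+1}^*=A_{k+1}$.

The right side of (15) is nonnegative. As a quadratic in $\hat A_1$, its leading coefficient tends to $1-\tau^{-2}<0$. Hence $A_1^*$ is finite, and $A_1^*\le A_1$ by Lemma 1. Forward induction with the preceding paragraph gives $A_k^*\le A_k$ for all $k$. Since (17) gives $A_N^*\ge A_N$, backward induction gives equality throughout.

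From now on, use $\gamma=\gamma_k$ in $\mathbf y^k$. Equations (12) and (15)–(18) imply

$$
e_k\to A_{k+1},\qquad \delta_k\to A_{k+1}\qquad(1\le k<N),
$$

and

$$
J_\star\to0,\qquad \Phi(\mathbf y^k)\to0\ \ (k\le N),\qquad (px_N+J_N)(\mathbf y^k)\to0\ \ (k<N). \tag{19}
$$

Also $e_0=\hat A_1\to A_1$ and $\delta_0\to A_1-A_0$.

*Step 2: the limits do not depend on $M$.* The vector $\eta=\pi^{k+1}-\psi^k$ is nonnegative, and $C(\eta)=\hat A_{k+1}-e_k\to0$. For $k\le j<N$, the maximum principle gives $\eta\ge\eta_j\psi^j$. Hence $\eta_j\le C(\eta)/e_j\to0$.

By (13), it follows that $\pi^k_j=(1-m_k)\pi_j^{k+1}+o(1)$ for $1\le k\le j$, where $1-m_k\to A_k/A_{k+1}$. Starting from $\pi^{j+1}_j=1$, we obtain

$$
\lim\psi^k_j=\lim\pi^{k+1}_j=A_{k+1}/A_{j+1}\qquad(0\le k\le j<N).
$$

So all $\psi^k$ and $\mathbf y^k$ have limits $\psi^k_*$ and $\mathbf y^k_*$ that do not depend on $M$.

By (14), $J_j(\psi^k)\to0$ for $j<k$, and by construction $J_j(\psi^k)=0$ for $k<j<N$. The $\psi_*^k$ form a triangular basis. Therefore the linear forms $J_0,\dots,J_{N-1},C$ have limits $J_0^*,\dots,J_{N-1}^*,C^*$ that do not depend on $M$. By (19), $J_N\to-C^*$.

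*Step 3: the limits determine $M$.* Consider the $N+1$ forms $x_0-u_0,\dots,x_0-u_{N-1},x_0$. At $\mathbf y_*^k$, the first $k$ vanish and the next is positive. Its value is $(A_1-\bar A)/(p\tau^2)$ if $k=0$, is $1-\gamma_k/A_{k+1}$ if $0<k<N$, and is $1$ if $k=N$. Thus the $\mathbf y_*^k$ form a basis of $\mathbb R^{N+1}$.

By (19), $px_N=C^*$ at $\mathbf y^k_*$ for $k<N$, while $x_N=1$ at $\mathbf y^N_*$. This determines the linear form $x_N$.

Each $\Phi$ is positive semidefinite, so (19) and the Cauchy–Schwarz inequality show that $\Phi\to0$ as a quadratic form. That is,

$$
K-p^2x_N^2+2px_NC^*-2\sum_{j<N}(px_j-u_j)J_j^*\equiv0 .
$$

Let $M'$ be another FSFOM satisfying (7), with linear forms $x_j'$. Then $x_N'=x_N$, and subtracting the two identities gives

$$
\sum_{j=1}^{N-1}(x_j-x_j')J_j^*\equiv0 .
$$

Suppose that $j$ is the largest index with $x_j\ne x_j'$. Moving in the direction $(0,\psi^j_*)$ changes neither $x_i-x_i'$ for $i\le j$ nor $J_i^*$ for $i<j$. Differentiating in this direction gives $A_{j+1}(x_j-x_j')\equiv0$, a contradiction. Hence $M=M'$. By Theorem 1, we may take $M'$ to be (EllipAcc). ∎

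### 2.3 Explicit rates and the arithmetic–geometric mean

Let $w=(1,0,0)$, so that $\nu=\sigma^2$, and put $r_0=q+\sigma$. By (3), $0<r_0<r_1$ and $r_1-r_0=r_0(r_1-q+\sigma)$. Thus the recurrence in (2) also holds at $k=0$. With $t_k=1/r_k$ and $t_{N+1}=0$, it becomes

$$
t_k-t_{k+1}=\sqrt{t_k}\,H(t_{k+1})\qquad(0\le k\le N), \tag{20}
$$

where

$$
H(t)\triangleq\sqrt{(1-qt)^2-\sigma^2t^2}=\sqrt{(1-r_0t)\big(1+(\sigma-q)t\big)}.
$$

The associated integral is

$$
T(q,\sigma)\triangleq\int_0^{t_0}\frac{dt}{\sqrt t\,H(t)}=\int_0^\infty\frac{dy}{\sqrt{q+\sigma\cosh y}}=\frac{\pi}{\operatorname{agm}(\sqrt{q+\sigma},\sqrt{2\sigma})}. \tag{21}
$$

The middle expression comes from the substitution $1/t=q+\sigma\cosh y$. The last comes from $t=t_0\sin^2y$ and Gauss's formula

$$
\int_0^{\pi/2}\frac{dy}{\sqrt{b^2\cos^2y+c^2\sin^2y}}=\frac{\pi}{2\operatorname{agm}(b,c)}\qquad(b,c>0).
$$

In particular, $T(0,\sigma)=\varpi/\sqrt\sigma$.

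*Proof of Theorem 3.* *Part 1.* If $q\le0$, then $H(t)^2\ge1-r_0^2t^2$ on $[0,t_0]$. By (20),

$$
N+1\le\sum_{k=0}^N\frac{t_k-t_{k+1}}{\sqrt{t_k(1-r_0^2t_{k+1}^2)}}<\int_0^{t_0}\frac{dt}{\sqrt{t(1-r_0^2t^2)}}=\frac{\varpi}{\sqrt{r_0}} .
$$

Since $\tau_N=(|q|+r_0)/p$ and $p\ge1$, the bound follows.

At $q=0$, the numbers $\rho_k=\tau_Nt_k$ decrease from $1$ to $0$ and satisfy

$$
\tau_N^{-1}(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2).
$$

By [8, Lemma 1], $\Omega_N$ is the only value of $\tau_N^{-1}$ that admits such a sequence.

*Part 2.* We show that each interval $[t_{k+1},t_k]$ contributes more than $\Lambda(q)$ to the first integral in (21).

The function $H$ is strictly concave, being the geometric mean of two nonproportional nonnegative affine functions. Its tangent at $t_{k+1}$ is $\alpha-bt$, where

$$
\alpha=\frac{1-qt_{k+1}}{H(t_{k+1})}\ge1,\qquad b=q\alpha+\frac{\sigma^2t_{k+1}}{H(t_{k+1})}\ge q .
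$$

Set $\kappa=\sqrt{\alpha b}\ge\sqrt q$, $\xi=\sqrt{t_k}/\alpha$, and $\zeta=\sqrt{t_{k+1}}/\alpha$. The tangent is positive at $t_k$, so $\kappa\xi<1$. Equation (20) reads $\xi^2-\zeta^2=\xi(1-\kappa^2\zeta^2)$, which implies

$$
1-\kappa^2\xi^2=(1-\kappa^2\zeta^2)(1-\kappa^2\xi),\qquad \zeta^2(1-\kappa^2\xi)=\xi(\xi-1).
$$

Hence $1-\kappa^2\xi>0$, $\xi\ge1$, and $\kappa<1$. Replacing $H$ by its tangent,

$$
\int_{t_{k+1}}^{t_k}\frac{dt}{\sqrt t\,H(t)}>\int_\zeta^\xi\frac{2\,dy}{1-\kappa^2y^2}=\frac1\kappa\log\frac{(1+\kappa\xi)^2}{(1+\kappa\zeta)^2(1-\kappa^2\xi)} .
$$

The Cauchy–Schwarz inequality gives

$$
(1+\kappa\zeta)\sqrt{1-\kappa^2\xi}=\sqrt{1-\kappa^2\xi}+\sqrt{\kappa\xi}\sqrt{\kappa(\xi-1)}\le(1+\kappa\xi)\sqrt{1-\kappa}.
$$

The contribution therefore exceeds $-\log(1-\kappa)/\kappa\ge\Lambda(q)$. Summing gives $T(q,\sigma)>(N+1)\Lambda(q)$, which is the stated bound on the mean.

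Next, $\cosh y\ge e^y/2$ in (21) gives

$$
T(q,\sigma)\le\frac{2}{\sqrt q}\operatorname{arsinh}\sqrt{2q/\sigma}.
$$

It follows that $\sigma<8q\vartheta/(1-\vartheta)^2$, where $\vartheta=(1-\sqrt q)^{N+1}$. Dividing by $p$ gives the second bound in (1).

For the first bound, note that $\mathcal F_{\mu,L}\subset\mathcal F_{0,L}$. Theorem 2 thus gives $\tau_N\le1/\Omega_N$, and equality would force the methods for $q$ and for $0$ to coincide. We rule this out in two cases.

If $N=1$, then (3) reads $2\tau=p(1-\tau^2)$, so $\tau$ determines $p$. If $N\ge2$, then $A_N=p^2(1-\tau^2)/2$, and the last stepsize is

$$
h_{N,N-1}=\frac{s_{N-1}+A_N}{p}=\sqrt{(1-\tau^2)(1+A_N/2)}+\frac{p(1-\tau^2)}2 .
$$

For fixed $\tau$, this is strictly increasing in $p$. Equality is therefore impossible.

*Part 3.* By Parts 1 and 2, $N^2\sigma\le\varpi^2$. Consider any subsequence on which $N^2\sigma$ has a limit $\bar\tau$.

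Since $H\le1$, equation (20) gives $t_k-t_{k+1}\le\sqrt{t_0}$, and summing gives $\sqrt{t_0}\le N+1$. Thus $\bar q+\bar\tau\ge1$, and the partition $y_k=t_k/N^2$ has mesh tending to zero. Again by (20),

$$
\frac{N+1}{N}=\sum_{k=0}^N\frac{y_k-y_{k+1}}{\sqrt{y_k}\,H(N^2y_{k+1})}.
$$

Fatou's lemma, applied to the corresponding step functions, gives $T(\bar q,\bar\tau)\le1$. In particular $\bar\tau>0$, since the integral diverges at $\bar\tau=0$.

Conversely, Parts 1 and 2 give $N+1<T(q,\sigma)=N\,T(N^2q,N^2\sigma)$, so $T(\bar q,\bar\tau)\ge1$. The function $T$ is strictly decreasing in its second argument, so $\bar\tau$ is uniquely determined. Since $p\to1$, the claim follows. ∎

## 3 Conclusion

Elliptic acceleration solves the fixed-step design problem for the final gradient norm at every condition number and under every admissible weighted initial condition. It gives an analytic form to the method found numerically by BnB-PEP, and it places lemniscate acceleration, OGM-G, and ITEM-GG in one family.

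Exact optimality is proved only among fixed-step methods, and only for $\mu\ge0$. We do not determine the best constant for adaptive methods. For $\mu<0$, the guarantee does not tend to zero as $N\to\infty$. The proofs have not been formalized in a proof assistant.

## A Deferred proof: existence of the coefficients

*Proof of Lemma 1.* Put $\underline\tau=\max\{0,-q/p\}$ and $q_+=\max\{q,0\}$, and let $\tau$ range over $(\underline\tau,1)$.

*Step 1: the first coefficient.* The quadratic $(t-\bar A)^2-\tau^2P(t)$ has positive leading coefficient. It has exactly one root $A_1>\bar A$, as the following cases show.

- If $q\ge0$ and $w_g<1$, then $P(\bar A)=\bar A^2+q\bar A+a/p>0$, so the quadratic is negative at $\bar A$.
- If $q<0$, then $\nu=\sigma^2>q^2$. Hence $P$ is positive everywhere, and the same argument applies.
- If $w_g=1$, then $q>0$ and $\bar A=\nu=0$. The roots are $0$ and $2q\tau^2/(1-\tau^2)$.

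Set $S_1=(A_1-\bar A)/\tau=\sqrt{P(A_1)}>0$ and $r_1=A_1+q+S_1$. Then $r_1>0$; for $q<0$, this follows from $S_1>|A_1+q|$. Expanding $(r_1-q-A_1)^2=P(A_1)$ gives the required formula for $A_1$ in terms of $r_1$. All these quantities are continuous in $\tau$.

If $w=(1,0,0)$, the equation $A_1=\bar A+\tau S_1$ becomes

$$
(1+\tau)\frac{(r_1-q-\sigma)(r_1-q+\sigma)}{2r_1}=\tau(r_1-q+\sigma).
$$

Cancelling $r_1-q+\sigma=A_1+S_1+\sigma>0$ gives (3).

As $\tau\downarrow\underline\tau$, we have $r_1\to q_+<1$. For $q\ge0$ this holds because $A_1,S_1\to0$, and for $q<0$ it follows from (3).

As $\tau\uparrow1$, the sum of the two roots, $2\tau^2(1-pw_g)/(1-\tau^2)$, tends to infinity. Hence $r_1\to\infty$. There is therefore a smallest $\tau_1\in(\underline\tau,1)$ at which $r_1=1$.

*Step 2: positivity.* Consider any increasing sequence starting at $r_1$. By (4), $2r_kS_k=r_k^2+\Gamma\ge r_1^2+\Gamma>0$. The function $r-\Gamma/r$ has derivative $(r^2+\Gamma)/r^2>0$ for $r\ge r_1$. Thus the $S_k$ are positive, and the $A_k$ are positive and strictly increasing.

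*Step 3: induction on the horizon.* Suppose that $r_1<\dots<r_k$ are continuous on $(\underline\tau,\tau_k]$ and satisfy (2). Suppose also that $r_k<1$ for $\tau<\tau_k$, that $r_k(\tau_k)=1$, and that $r_k\to q_+$ as $\tau\downarrow\underline\tau$.

For $\tau<\tau_k$, the next equation in (2) asks for a root of

$$
(r-r_k)^2-r_k\big((r-q)^2-\nu\big).
$$

This quadratic has leading coefficient $1-r_k>0$ and value $-2r_k^2A_k<0$ at $r=r_k$. It therefore has exactly one root $r_{k+1}>r_k$, which depends continuously on $\tau$.

As $\tau\downarrow\underline\tau$, the quadratic tends to $(1-q_+)(r-q_+)^2$, so $r_{k+1}\to q_+$. As $\tau\uparrow\tau_k$, the sum of its roots, $2pr_k/(1-r_k)$, tends to infinity, so $r_{k+1}\to\infty$. Hence there is a smallest $\tau_{k+1}\in(\underline\tau,\tau_k)$ at which $r_{k+1}=1$. This completes the induction. ∎
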